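\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}

\title{Exact Exponent for Crowdsourcing under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Dawid--Skene model, the best error rate for aggregating the labels of $m$ workers has exponent $mI(\pi)$, where $I(\pi)$ is an average Chernoff information. The model takes all $m$ workers to be independent given the truth. We ask how much of this independence the exponent needs. Assuming only that every $r$ workers are independent, with $r\gg\log m$, we prove matching upper and lower bounds with an exact exponent $mI_r(\pi)$ for general confusion matrices. In particular, if independent workers give the error rate $\epsilon$, then the exponent is unchanged as soon as $r\ge 2\log\frac1\epsilon$, and in the one-coin model as soon as $r\ge\log\frac1\epsilon$. Both constants are sharp. For smaller $r$, it can happen that no weighted vote is optimal. The exponent is always attained by a tournament of weighted votes.
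\end{abstract}

\section{Introduction}

Crowdsourcing obtains reliable labels from unreliable workers by giving each item to many of them. The standard model, due to Dawid and Skene \cite{DS79}, describes each worker by a confusion matrix and assumes that the workers answer independently given the true label. The error rate then decays exponentially in the number $m$ of workers \cite{GZ13,KOS14,ZCZJ14,BK15}. Gao, Lu and Zhou \cite{GLZ16} showed that the exact exponent is $mI(\pi)$, with $I(\pi)$ the average Chernoff information of the crowd. Thus $I(\pi)^{-1}\log(1/\epsilon)$ workers are needed for an error rate $\epsilon$.

Their upper bound factorizes a moment generating function over the whole crowd. Independence of a small group of workers can be checked on test items. Joint independence of the whole crowd constrains exponentially many probabilities, and it is far harder to check. It is therefore natural to ask which interactions among workers the exponent depends on. If we only know that every $r$ workers are independent, what is the optimal exponent, and how large must $r$ be for it to remain $mI(\pi)$?

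Dependent workers have been studied through particular models \cite{JFNJK16,BPK26}, and in the worst case given the marginals \cite{ABTZ23}, which corresponds to $r=1$. The closest results for larger $r$ are tail bounds for $r$-wise independent sums. The basic upper bounds are due to Schmidt, Siegel and Srinivasan \cite{SSS95} and Bellare and Rompel \cite{BR94}, and were refined in \cite{Sko22}. For unbiased bits, \cite{BS15,DILV24} give lower bounds that match up to a factor $e^{O(r)}$ in a range of parameters. For identically distributed bits, \cite{BGP12,PYY11} use the classical moment problem to estimate the probability that all bits equal one, and again a factor $e^{O(r)}$ remains when $r$ is proportional to $m$. Our transition occurs when $r$ is of order $mI(\pi)$, where such a factor changes the exponent. Moreover, our workers are not identical, and the best estimator need not be a threshold of a sum.

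\paragraph{Main Contribution.} We determine the minimax exponent $mI_r(\pi)$ under $r$-wise independence, for heterogeneous workers and any number of classes. It equals $mI(\pi)$ whenever $r\ge 2mI(\pi)$, and in the one-coin model whenever $r\ge mI(\pi)$. Neither constant can be lowered. The required independence is thus set by the target error, and it can be much smaller than the size of the crowd. For identical one-coin workers we find the exact threshold in closed form. We also give an optimal estimator, and a crowd on which every weighted vote has a strictly smaller exponent. The proofs rest on a tail inequality and a matching construction for $r$-wise independent variables with general marginals.

\medskip
Section \ref{sec:setting} describes the model and Section \ref{sec:main} gives the exponent. Section \ref{sec:adapt} constructs the estimator and allows the confusion matrices to be estimated. Section \ref{sec:disc} discusses weighted voting and the scope of the results. Section \ref{sec:proof} contains the proofs.

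\section{Problem Setting}\label{sec:setting}

There are $m$ workers and $n$ items. Item $j$ has a true label $y_j\in[k]$ and receives the label $X_{ij}\in[k]$ from worker $i$. The confusion matrix of worker $i$ is
\[
\pi^{(i)}_{gl}=\mathbb{P}(X_{ij}=l\mid y_j=g).
\]
We write $\pi^{(i)}_{g*}$ for its $g$th row and $\pi_{g*}=(\pi^{(1)}_{g*},\dots,\pi^{(m)}_{g*})$. We assume that $\rho_m=\min_{i,g,l}\pi^{(i)}_{gl}$ is positive.

Fix an integer $1\le r\le m$. For distributions $P=(P_1,\dots,P_m)$ on $[k]$, let $\mathcal{P}_r(P)$ be the set of laws on $[k]^m$ that have these marginals and make every $r$ coordinates independent. The items are independent, and $X_{*j}=(X_{1j},\dots,X_{mj})$ has law $\mu_{y_j}$, where each $\mu_g\in\mathcal{P}_r(\pi_{g*})$ is unknown. The loss and the minimax risk are
\[
L(\hat y,y)=\frac1n\sum_{j=1}^n\mathbb{I}\{\hat y_j\ne y_j\},
\qquad
\mathcal{M}_r=\inf_{\hat y}\ \sup_{\mu_1,\dots,\mu_k}\ \sup_{y\in[k]^n}\E_{\mu,y}L(\hat y,y).
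\]
The case $r=m$ is the Dawid--Skene model. Its exponent \cite{GLZ16} is
\[
mI(\pi)=\min_{g\ne h}\max_{0\le t\le1}\Big\{-\sum_{i=1}^m\log\sum_{l=1}^k\big(\pi^{(i)}_{gl}\big)^{1-t}\big(\pi^{(i)}_{hl}\big)^t\Big\}.
\]

\section{Main Results}\label{sec:main}

Throughout this section the confusion matrices are known. For a positive distribution $P$ on $[k]$ and $0<s<1$, define
\[
\W_s(P)=\Big\{w\in[0,1/s]^k:\ \sum_{l=1}^kP_l\,\frac{(1-s^2)w_l}{1-s^2w_l}\le1\Big\},
\]
and let $\W_1(P)=[0,1]^k$. For a distribution $Q$ on $[k]$, put
\[
D_s(Q\|P)=\min_{w\in\W_s(P)}\sum_{l=1}^kQ_l\log\frac{Q_l}{w_lP_l}.
\]
Thus $D_1$ is the Kullback--Leibler divergence $D$. For a list of distributions $Q=(Q_1,\dots,Q_m)$, put
\begin{equation}\label{eq:K}
K_r(Q\|\pi_{g*})=\inf_{0<s\le1}\Big\{r\log\frac1s+\sum_{i=1}^mD_s\big(Q_i\|\pi^{(i)}_{g*}\big)\Big\}.
\end{equation}
The exponent under $r$-wise independence is
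\begin{equation}\label{eq:Ir}
mI_r(\pi)=\min_{g\ne h}\ \inf_Q\ \max\big\{K_r(Q\|\pi_{g*}),\,K_r(Q\|\pi_{h*})\big\}.
\end{equation}

\begin{thm}\label{thm:main}
Let $m\to\infty$, with $n,k,r,\pi$ allowed to depend on $m$, and assume that $\log(m/\rho_m)=o(\min\{r,mI(\pi)\})$. Then
\[
\mathcal{M}_r=\exp\big(-(1+o(1))\,mI_r(\pi)\big).
\]
\end{thm}

The formula describes the worst form of dependence. On an event of probability at most $s^r$, the workers can all change their behavior at once, each reweighting the answers by an element of $\W_s$, while every $r$ of them remain independent. A smaller $s$ makes the event rarer and permits a larger change. The quantity $K_r(Q\|\pi_{g*})$ is the cost of the cheapest way to make the answers to an item of class $g$ look like a sample from $Q$. The lower bound holds even if the laws $\mu_g$ are revealed to the estimator.

By the minimax theorem, (\ref{eq:Ir}) can also be written as
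\[
\min_{g\ne h}\ \inf_{s,s'}\ \sup_{0<t<1}\Big\{r\log\frac{1}{s^{1-t}(s')^t}-\sum_{i=1}^m\log\max_{w,w'}\sum_{l=1}^k\big(w_l\pi^{(i)}_{gl}\big)^{1-t}\big(w'_l\pi^{(i)}_{hl}\big)^t\Big\},
\]
where $w\in\W_s(\pi^{(i)}_{g*})$ and $w'\in\W_{s'}(\pi^{(i)}_{h*})$. This involves three scalars and one small convex program for each worker. Restricting both forms to $s=s'=1$ gives
\begin{equation}\label{eq:chernoff}
mI(\pi)=\min_{g\ne h}\ \inf_Q\ \max\Big\{\sum_iD\big(Q_i\|\pi^{(i)}_{g*}\big),\ \sum_iD\big(Q_i\|\pi^{(i)}_{h*}\big)\Big\}.
\end{equation}
Hence $I_r(\pi)\le I(\pi)$. The possible loss is governed by the ratio $\alpha=r/(mI(\pi))$. Define
\[
\varphi_1(\alpha)=\min_{0<s\le1}\Big\{\alpha\log\frac1s+s^2\Big\}
=\begin{cases}\frac\alpha2\log\frac{2e}{\alpha},&\alpha<2,\\ 1,&\alpha\ge2.\end{cases}
\]

\begin{corollary}\label{cor:general}
Every crowd satisfies $I_r(\pi)\ge\varphi_1(\alpha)I(\pi)$. In particular, $I_r(\pi)=I(\pi)$ when $r\ge2mI(\pi)$. For each $\alpha_0>0$, there are crowds with $k=2$ that satisfy the assumption of Theorem \ref{thm:main} and have $\alpha\to\alpha_0$ and $I_r(\pi)/I(\pi)\to\varphi_1(\alpha_0)$.
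\end{corollary}

Consequently, in the regime of Theorem \ref{thm:main}, the sample size $m=(1+o(1))I(\pi)^{-1}\log(1/\epsilon)$ of \cite{GLZ16} remains sufficient if every $2\log(1/\epsilon)$ workers are independent. The constant $2$ is the best possible.

In the one-coin model, $k=2$ and worker $i$ is correct with probability $p_i$ in both classes. Here $mI(p)=-\sum_i\log\big(2\sqrt{p_i(1-p_i)}\big)$, and the maximum likelihood estimator (MLE) for independent workers is the vote with weights $\log\frac{p_i}{1-p_i}$. Half as much independence now suffices. Define
\[
\varphi_2(\alpha)=\min_{0<s\le1}\Big\{\alpha\log\frac1s+\frac{2s^2}{1+s^2}\Big\}
=\begin{cases}1-\sqrt{1-\alpha}+\alpha\operatorname{artanh}\sqrt{1-\alpha},&\alpha<1,\\ 1,&\alpha\ge1.\end{cases}
\]

\begin{corollary}\label{cor:onecoin}
Every one-coin crowd satisfies $I_r(p)\ge\varphi_2(\alpha)I(p)$. Under the assumption of Theorem \ref{thm:main}, the worst-case risk of the MLE is at most $\exp(-(1+o(1))\varphi_2(\alpha)mI(p))$. If $\max_i|p_i-1/2|\to0$ and $\alpha\to\alpha_0\in(0,\infty)$, then $I_r(p)/I(p)\to\varphi_2(\alpha_0)$.
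\end{corollary}

For a crowd of weak workers, $r\ge(1+o(1))\log(1/\epsilon)$ is therefore necessary and sufficient to keep the sample size of the independent model. At $r=\frac12\log(1/\epsilon)$, the formula shows that about $2.6$ times as many workers are needed. When the workers are identical, the threshold is explicit at every level of ability.

\begin{corollary}\label{cor:identical}
Let $p_i=p\in(1/2,1)$ for all $i$, and put $\theta=2p-1$. Then $I_r(p)=I(p)$ if and only if
\[
\frac rm\ \ge\ \begin{cases}1-\sqrt{1-\theta^2},&\theta\le1/\sqrt2,\\[2pt] 1-\dfrac1{2\theta},&\theta>1/\sqrt2.\end{cases}
\]
\end{corollary}

The threshold is always below $m/2$. For comparison, the sufficient condition in \cite{SSS95} for the Chernoff--Hoeffding bound reads $r/m\ge1-1/(2p)$ in this setting. At $p=0.6$ it asks for $r\ge m/6$, whereas the exponent needs only about $0.0202\,m$.

\section{Optimal and Adaptive Estimation}\label{sec:adapt}

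A \emph{score} is a function $\phi(x)=\sum_i\phi_i(x_i)$ on $[k]^m$. We write $\E_Q\phi=\sum_i\E_{Q_i}\phi_i$. A \emph{weighted vote} decides between two alternatives according to whether $\phi(X_{*j})>0$.

Our estimator runs a tournament among pairs consisting of a label and a value of $s$. Let $T=\lceil mI_r(\pi)\rceil-1$, which we may assume to be positive, and let $s_a=e^{-a/r}$. A \emph{candidate} is a pair $(g,a)$ with $g\in[k]$ and $a\in\{0,\dots,T-1\}$. We associate with it the set
\[
\mathcal{Q}_{g,a}=\Big\{Q:\ \sum_iD_{s_a}\big(Q_i\|\pi^{(i)}_{g*}\big)\le T-a\Big\}.
\]
This set is nonempty, compact and convex by Lemma \ref{lm:basic} below. Its elements satisfy $K_r(Q\|\pi_{g*})\le T<mI_r(\pi)$. Hence $\mathcal{Q}_{g,a}$ and $\mathcal{Q}_{h,b}$ are disjoint for $g\ne h$, and a separating hyperplane gives scores $\phi^{g,a;h,b}=-\phi^{h,b;g,a}$ with
\begin{equation}\label{eq:separate}
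\E_Q\phi^{g,a;h,b}>0\ \text{ on }\mathcal{Q}_{g,a},\qquad \E_Q\phi^{g,a;h,b}<0\ \text{ on }\mathcal{Q}_{h,b}.
\end{equation}
The estimator is
\begin{equation}\label{eq:est}
\hat y_j=g\quad\text{if there is an $a$ such that }\ \phi^{g,a;h,b}(X_{*j})>0\ \text{ for all $h\ne g$ and all $b$}.
\end{equation}
At most one label qualifies. If none does, $\hat y_j$ is arbitrary. Building estimators from tests between convex sets is a classical idea of Le Cam and Birg\'e; see \cite{Bir06,GJN15}. The proof of Theorem \ref{thm:main} shows that (\ref{eq:est}) attains the optimal exponent.

If $\pi$ is unknown, we can construct (\ref{eq:est}) from an estimate $\hat\pi$. The measure of accuracy used in \cite{GLZ16} for the plug-in MLE also works here.

\begin{thm}\label{thm:adaptive}
Suppose that the assumption of Theorem \ref{thm:main} holds. Let $\hat\pi$ be confusion matrices estimated from an independent batch of items, with
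\begin{equation}\label{eq:accuracy}
\mathbb{P}\Big(\max_g\sum_i\max_l\big|\log\hat\pi^{(i)}_{gl}-\log\pi^{(i)}_{gl}\big|\le\delta\Big)\to1
\end{equation}
for some $\delta=o(\min\{r,mI(\pi)\})$. Then, for any $y$ and $\mu$, the estimator (\ref{eq:est}) built from $\hat\pi$ satisfies $L(\hat y,y)\le\exp(-(1+o(1))mI_r(\pi))$ with probability tending to $1$.
\end{thm}

The moment equations behind the spectral estimator of \cite{ZCZJ14} involve at most three workers at a time, so they remain valid for every $r\ge3$.

\section{Discussion}\label{sec:disc}

\subsection{Weighted Voting}

With two classes and independent workers, a single weighted vote is optimal by the Neyman--Pearson lemma. In the one-coin model, Corollary \ref{cor:onecoin} shows that the same vote keeps the optimal exponent when $r\ge mI(p)$, and also in the weak-worker limit. In general the MLE can lose almost the whole exponent, and changing its weights need not restore optimality.

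\begin{thm}\label{thm:vote}
Let $\kappa$ be a sufficiently large integer and let $r$ be a multiple of $12$. Consider $r/4$ experts with $p_i=1-q$ and $\kappa r$ ordinary workers with $p_i=2/3$.
\begin{itemize}
\item[(i)] If $q=e^{-\kappa}$, the MLE has worst-case risk at least $\exp\big(-\frac{5\log\kappa}{\kappa}\,mI_r(p)\big)$.
\item[(ii)] If $q=\kappa^{-3}$, every weighted vote has worst-case risk at least $\exp(-0.9\,mI_r(p))$.
\end{itemize}
\end{thm}

Theorem \ref{thm:main} applies to these crowds when $\kappa$ is fixed and $r\to\infty$. The ordinary workers are informative, but even their unanimous answer can be wrong with probability $(4e\kappa)^{-r/2}$. Their combined influence should therefore be capped, which a single score cannot do.

\subsection{Scope}

The theorem needs $r\gg\log m$, so it does not cover bounded $r$. For a general heterogeneous crowd, the smallest $r$ with $I_r(\pi)=I(\pi)$ is determined by (\ref{eq:Ir}), but we do not have a closed form for it. Finally, our model has no pairwise correlation given the truth. It measures the effect of high-order interactions, and it does not replace the correlated models of \cite{JFNJK16,BPK26}.

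\section{Proofs}\label{sec:proof}

A function on $[k]^m$ has \emph{degree at most $r$} if it is a sum of functions that each depend on at most $r$ coordinates. A law belongs to $\mathcal{P}_r(P)$ exactly when it gives every such function the same mean as the product law does. We use Sion's minimax theorem \cite{Sio58} in the following form: the minimum and supremum may be exchanged if the function is convex and lower semicontinuous on a compact convex set in the first variable, and affine on an interval in the second.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For the upper bound, we dominate the error event by nonnegative functions of degree at most $r$. For the lower bound, we place a reweighted product measure inside an $r$-wise independent law and then change measure. The bounds meet through two dual descriptions of the quantity
\[
H_s(f;P)=\max_{w\in\W_s(P)}\E_P[wf],\qquad f:[k]\to(0,\infty).
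\]
The three lemmas stated in this proof are proved in Section \ref{sec:tech}.

\begin{lemma}\label{lm:basic}
Let $0<s\le1$. The set $\W_s(P)$ is compact and convex, it contains the constant $1$, and its elements satisfy $\E_Pw\le1$. Moreover:
\begin{itemize}
\item[(i)] $D_s(\cdot\|P)$ is convex and lower semicontinuous, and
$\log H_s(e^\psi;P)=\max_Q\{\E_Q\psi-D_s(Q\|P)\}$.
\item[(ii)] $\max\{s^2D(Q\|P),\ D(Q\|P)-\log(1/s)\}\le D_s(Q\|P)\le D(Q\|P)$.
\item[(iii)] $H_s(f;P)\le(\E_P\sqrt f)^2+s^{-2}\Var_P\sqrt f$.
\item[(iv)] There are a number $c$ and functions $u,v$ on $[k]$ with $\E_Pu=0$ and $v\ge0$ such that
\[
f\le(c+u)^2+v,\qquad c^2+s^{-2}\E_Pu^2+s^{-1}\E_Pv=H_s(f;P).
\]
\end{itemize}
\end{lemma}

By (\ref{eq:chernoff}) and the bound $D_s\ge s^2D$,
\begin{equation}\label{eq:crude}
mI_r(\pi)\ge\varphi_1(\alpha)\,mI(\pi)\ge\min\{mI(\pi),r/2\}.
\end{equation}
Since $k\le1/\rho_m$, our assumption gives $\log m+\log k+|\log\rho_m|=o(mI_r(\pi))$.

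\paragraph{Upper Bound.} The following inequality takes the place of the Chernoff bound.

\begin{lemma}\label{lm:tail}
Let $\mu\in\mathcal{P}_r(P)$, let $T,N$ be positive integers, and put $s_a=e^{-a/r}$ and $\eta=16\sqrt{\log(m+1)/r}$. For $a=0,\dots,T-1$, let $\Phi_a$ be a set of at most $N$ scores, each satisfying
\begin{equation}\label{eq:H}
\prod_{i=1}^mH_{s_a}(e^{\phi_i};P_i)\le e^{a-T}.
\end{equation}
Then
\[
\mu\Big\{x:\ \min_{0\le a<T}\max_{\phi\in\Phi_a}\phi(x)\ge0\Big\}\le2TN^2(m+1)^3e^{-(1-\eta)(T-1)}.
\]
\end{lemma}

Consider the estimator (\ref{eq:est}). Let $y_j=g$ and $P=\pi_{g*}$. Fix $a$, $b$ and $h\ne g$, and write $\psi=\phi^{h,b;g,a}$. By (\ref{eq:separate}), the compact set $\{Q:\E_Q\psi\ge0\}$ does not meet $\mathcal{Q}_{g,a}$. The minimax theorem and Lemma \ref{lm:basic}(i) give
\[
T-a<\min_Q\sup_{\lambda\ge0}\Big\{\sum_iD_{s_a}(Q_i\|P_i)-\lambda\E_Q\psi\Big\}
=\sup_{\lambda\ge0}\Big\{-\sum_i\log H_{s_a}(e^{\lambda\psi_i};P_i)\Big\}.
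\]
Thus $\lambda\psi$ satisfies (\ref{eq:H}) for some $\lambda\ge0$. Let $\Phi_a$ contain one such score for each $(h,b)$. If $\hat y_j\ne g$, then for every $a$ some member of $\Phi_a$ is nonnegative at $X_{*j}$. Lemma \ref{lm:tail} with $N=kT$ yields
\[
\mathbb{P}(\hat y_j\ne y_j)\le2k^2T^3(m+1)^3e^{-(1-\eta)(T-1)}=\exp\big(-(1+o(1))mI_r(\pi)\big),
\]
because $\eta\to0$ and $|T-mI_r(\pi)|\le1$.

\paragraph{Lower Bound.} The least favorable laws come from the next lemma.

\begin{lemma}\label{lm:plant}
Let $0<s\le1$ and $w_i\in\W_s(P_i)$ for $i\in[m]$. There is a law $\mu\in\mathcal{P}_r(P)$ such that
\[
\mu(x)\ge s^r\prod_{i=1}^mw_i(x_i)P_i(x_i)\qquad\text{for all }x\in[k]^m.
\]
\end{lemma}

Put $E=mI_r(\pi)+1$ and $R=|\log\rho_m|$. Choose $g\ne h$ and $Q$ for which the maximum in (\ref{eq:Ir}) is less than $E$, and let $\mathbb{Q}$ be the product of the $Q_i$. Write $P=\pi_{g*}$. Choose $s$ for which the expression in (\ref{eq:K}) is at most $E$, and let $w_i$ attain $D_s(Q_i\|P_i)$. On the support of $Q_i$, define
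\[
\ell_i=\log\frac{Q_i}{w_iP_i}.
\]
Moving $w_i$ toward the feasible point $1$ cannot increase $\E_{Q_i}\log w_i$. Differentiating gives $\E_{Q_i}[1/w_i]\le1$. Hence $Q_i\le w_i$, and so $\ell_i\le R$. We also have $\E_{Q_i}e^{-\ell_i}\le\E_{P_i}w_i\le1$.

The function $e^{-t}-1+t$ is at least $t^2/2$ for $t\le0$ and at least $t^2/(2+t)$ for $t\ge0$. Therefore
\[
\Var_{\mathbb{Q}}\Big(\sum_i\ell_i\Big)\le\sum_i\E_{Q_i}\ell_i^2\le(2+R)\sum_i\E_{Q_i}\ell_i\le(2+R)E.
\]
Let $\mu_g$ be the law from Lemma \ref{lm:plant}. On the support of $\mathbb{Q}$ it satisfies $\mu_g(x)\ge s^re^{-\sum_i\ell_i(x_i)}\mathbb{Q}(x)$. By Chebyshev's inequality,
\[
\mu_g(x)\ge e^{-E-2\sqrt{(2+R)E}}\,\mathbb{Q}(x)
\]
on a set of $\mathbb{Q}$-probability at least $3/4$. Construct $\mu_h$ in the same way. The two inequalities hold together with $\mathbb{Q}$-probability at least $1/2$.

Now draw the true labels independently and uniformly from $\{g,h\}$. The other items carry no information about $y_j$, so the Bayes risk gives
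\[
\mathcal{M}_r\ge\frac12\sum_x\min\{\mu_g(x),\mu_h(x)\}\ge\frac14e^{-E-2\sqrt{(2+R)E}}.
\]
Since $2+R=o(E)$, this matches the upper bound.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:general}]
The inequality is (\ref{eq:crude}). For sharpness, let $q=m^{-1/2}$ and give every worker the rows $(1-q^2,q^2)$ and $(1-q,q)$. For each fixed $t\in(0,1)$,
\[
I(\pi)\ge-\log\big((1-q)^{1-t}+q^{1+t}\big)=(1-t+o(1))q.
\]
The choice $Q_i=(1,0)$ in (\ref{eq:chernoff}) gives $I(\pi)\le-\log(1-q)$. So $I(\pi)\sim q$. Take $r=\lceil\alpha_0mq\rceil$. Then $\alpha\to\alpha_0$, and the assumption of Theorem \ref{thm:main} holds.

For the same $Q$, we have $K_r(Q\|\pi_{1*})\le-m\log(1-q^2)=o(mq)$. When $q\le1/2$, the vector $w=\big((1-q+s^2q)^{-1},0\big)$ belongs to $\W_s(\pi^{(i)}_{2*})$. It gives $D_s(Q_i\|\pi^{(i)}_{2*})\le s^2q/(1-q)$. Minimizing over $s$ yields $K_r(Q\|\pi_{2*})\le(\varphi_1(\alpha_0)+o(1))mI(\pi)$.
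\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:onecoin}]
Fix the true label $g$ and write $P=\pi_{g*}$. Let $Z_i=1$ if $x_i=g$ and $Z_i=-1$ otherwise. Put $\beta_i=\frac12\log\frac{p_i}{1-p_i}$, so that $\E_{P_i}Z_i=\tanh\beta_i$ and $mI(p)=\sum_i\log\cosh\beta_i$. The MLE can err only if the score $\psi=-\sum_i\beta_iZ_i$ is nonnegative.

Let $t=s^2/(1+s^2)\le1/2$. Lemma \ref{lm:basic}(iii) gives
\[
H_s(e^{2t\psi_i};P_i)\le\frac{\cosh^2((1-t)\beta_i)+\frac{1-t}{t}\sinh^2(t\beta_i)}{\cosh^2\beta_i}.
\]
We claim that the numerator is at most $(\cosh\beta_i)^{2-2t}$. Both are even functions of $\beta_i$ that equal $1$ at zero. Their derivatives at $\beta\ge0$ are
\[
2(1-t)\sinh\beta\,\cosh((1-2t)\beta)\qquad\text{and}\qquad2(1-t)\sinh\beta\,(\cosh\beta)^{1-2t}.
\]
The first is at most the second, since $\log\cosh$ is convex and vanishes at zero. This proves the claim, and hence
\begin{equation}\label{eq:onecoinH}
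\prod_iH_s(e^{2t\psi_i};P_i)\le\exp\Big(-\frac{2s^2}{1+s^2}\,mI(p)\Big).
\end{equation}
At $s=s_a$, this is (\ref{eq:H}) with $T=\lfloor\varphi_2(\alpha)mI(p)\rfloor$. Since $\varphi_2\ge\varphi_1$, we have $\log m=o(T)$. Lemma \ref{lm:tail} with $N=1$ now bounds the risk of the MLE.

The score $\psi$ changes sign when $g$ is changed. So for any $Q$, one of the two labels has $\E_Q\psi\ge0$. For that label, Lemma \ref{lm:basic}(i) and (\ref{eq:onecoinH}) give $\sum_iD_s(Q_i\|P_i)\ge\frac{2s^2}{1+s^2}mI(p)$ for all $s$. Thus $I_r(p)\ge\varphi_2(\alpha)I(p)$.

For the last statement, let $s$ attain $\varphi_2(\alpha_0)$, let $\theta_i=2p_i-1$, and take every $Q_i$ to be the uniform distribution $U$. Put $z=(U/P_i-1)/(1+s^2)$. Then $\E_{P_i}z=0$, and $w=(1+z)/(1+s^2z)$ lies in $\W_s(P_i)$ when $|\theta_i|$ is small. Taylor expansion gives
\[
\E_U\log w=(1-s^2)\E_Uz-\frac{1-s^4}{2}\E_Uz^2+O(|\theta_i|^3)=\frac{1-s^2}{1+s^2}\cdot\frac{\theta_i^2}{2}+O(|\theta_i|^3).
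\]
Also $D(U\|P_i)=\log\cosh\beta_i=\theta_i^2/2+O(\theta_i^4)$. Summing over $i$ gives $K_r(Q\|\pi_{g*})\le(\varphi_2(\alpha_0)+o(1))mI(p)$ for both labels.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:identical}]
Let $P=(p,1-p)$. By convexity, replacing every $Q_i$ by their average $\bar Q$ does not increase either term in (\ref{eq:Ir}). By symmetry, suppose that $\bar Q$ gives the first label mass at most $1/2$. Then the uniform distribution $U$ lies between $P$ and $\bar Q$. Since $D_s(\cdot\|P)$ is convex, nonnegative and zero at $P$, we get $D_s(\bar Q\|P)\ge D_s(U\|P)$. So $Q_i=U$ is optimal, and
\[
I_r(p)=I(p)+\inf_{0<s\le1}\Big\{\frac rm\log\frac1s-\max_{w\in\W_s(P)}\E_U\log w\Big\}.
\]
The threshold for $r/m$ is therefore the supremum of $\E_U\log w/\log(1/s)$ over $s<1$ and positive $w\in\W_s(P)$.

Write $s=e^{-\lambda}$ and $s^2w_l=s^{2/t_l}$ with $0<t_l\le2$. The ratio becomes $2-1/t_1-1/t_2$, and the constraint becomes
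\[
p\,\Gamma(t_1)+(1-p)\,\Gamma(t_2)\le\Gamma(1),\qquad\Gamma(t)=\frac1{e^{2\lambda/t}-1}.
\]
The derivative $\Gamma'(t)=\lambda/(2t^2\sinh^2(\lambda/t))$ is positive and increasing. By Jensen's inequality, the constraint implies $pt_1+(1-p)t_2\le1$. Conversely, $\Gamma(t)/\Gamma(1)\to t$ as $\lambda\to0$, so a pair satisfying this linear inequality strictly is feasible for small $\lambda$. Hence the threshold is
\[
\max\Big\{2-\frac1{t_1}-\frac1{t_2}:\ pt_1+(1-p)t_2\le1,\ \ 0<t_1,t_2\le2\Big\}.
\]
Without the bounds $t_l\le2$, the Cauchy--Schwarz inequality gives the maximizer $1/t_l=\sqrt{P_l}\,(\sqrt p+\sqrt{1-p})$ and the value $1-\sqrt{1-\theta^2}$. This point is feasible exactly when $\theta\le1/\sqrt2$. Otherwise concavity forces $t_2=2$ and $t_1=\theta/p$, and the value is $1-1/(2\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}

\begin{proof}
Suppose that $\max_l|\log P_l-\log P'_l|\le\delta'$ and $w\in\W_s(P)$. The definition shows that $w'=e^{-\delta'}w$ lies in $\W_s(P')$, and $w'P'\ge e^{-2\delta'}wP$. The same holds with $P$ and $P'$ exchanged. So $D_s(Q\|\cdot)$ and $\log H_s(f;\cdot)$ each differ by at most $2\delta'$ between $P$ and $P'$.

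Condition on a value of $\hat\pi$ in the event of (\ref{eq:accuracy}). Then $|mI_r(\hat\pi)-mI_r(\pi)|\le2\delta$. Put $\hat T=\lceil mI_r(\hat\pi)\rceil-1$, and construct the sets $\Phi_a$ from $\hat\pi$ as in the proof of Theorem \ref{thm:main}. Under the true marginals, they satisfy (\ref{eq:H}) with $T=\hat T-\lceil2\delta\rceil$. By (\ref{eq:crude}), $T=(1+o(1))mI_r(\pi)$. Lemma \ref{lm:tail}, applied to $a<T$ with $N=k\hat T$, bounds the conditional risk by $\exp(-(1+o(1))mI_r(\pi))$. By Markov's inequality, the probability that the loss exceeds $\exp(\sqrt{mI_r(\pi)})$ times this bound tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vote}}

\begin{proof}
We first bound $I_r(p)$ from below. Given $Q$, let $A_g$ and $B_g$ be the sums of $D(Q_i\|\pi^{(i)}_{g*})$ over the experts and over the ordinary workers. The inequality $D(Q\|P)+D(Q\|P')\ge-2\log\sum_l\sqrt{P_lP'_l}$ gives
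\[
A_1+A_2\ge\frac r4\log\frac1{4q},\qquad\max\{B_1,B_2\}\ge\frac{\kappa r}{2}\log\frac98\ge\frac{\kappa r}{20}.
\]
Use $D_s\ge D-\log(1/s)$ for the experts and $D_s\ge s^2D$ for the others. Then
\[
K_r(Q\|\pi_{g*})\ge A_g+\inf_{0<s\le1}\Big\{\frac{3r}4\log\frac1s+s^2B_g\Big\}\ge A_g+\frac{3r}8\max\Big\{0,\log\frac{8B_g}{3r}\Big\}.
\]
Averaging over the two labels yields
\begin{equation}\label{eq:example}
mI_r(p)\ge\frac r8\log\frac1{4q}+\frac{3r}{16}\log\frac\kappa8.
\end{equation}

Let pattern $0$ be the outcome in which all experts are right and all ordinary workers are wrong. Apply Lemma \ref{lm:plant} to the ordinary workers with $s^2=1/(4\kappa)$, giving weight $0$ to the right answer and $3/(1+2s^2)$ to the wrong one. These weights lie in $\W_s$ because $s\le1/2$. Let the experts answer independently of each other and of the rest. For either true label, this gives an $r$-wise independent law under which pattern $0$ has probability at least
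\begin{equation}\label{eq:pattern}
(1-q)^{r/4}s^r(1+2s^2)^{-\kappa r}\ge(1-q)^{r/4}(4e\kappa)^{-r/2}.
\end{equation}
If $q=e^{-\kappa}$, the MLE errs on pattern $0$, since $\kappa r\log2>\frac r4\log\frac{1-q}{q}$. Comparing (\ref{eq:pattern}) with (\ref{eq:example}) proves (i).

For (ii), divide the experts into three equal groups. Give each ordinary worker an independent uniform color in $\{1,2,3\}$. In pattern $t\in\{1,2,3\}$, the workers who are wrong are the experts outside group $t$ and the ordinary workers of color $t$. Every worker is wrong in exactly two of the patterns $0,1,2,3$. The total of any score over these four patterns is therefore the same for both true labels. So, for every coloring, a weighted vote errs in at least one of the eight cases.

If it errs on pattern $0$ for some label, then (\ref{eq:pattern}) bounds its risk from below. Otherwise, for some label and some $t$, it errs on pattern $t$ with probability at least $1/6$ over the coloring. The ordinary workers in that pattern are wrong independently with probability $1/3$. Hence the risk under full independence is at least $\frac16q^{r/6}(1-q)^{r/12}$.

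For $q=\kappa^{-3}$, both risk bounds are at least $\exp(-\frac r2\log\kappa-Cr)$, with $C$ an absolute constant. By (\ref{eq:example}), $mI_r(p)\ge\frac{9r}{16}\log\kappa-Cr$. The ratio of these exponents tends to $8/9<0.9$ as $\kappa\to\infty$.
\end{proof}

\subsection{Proof of Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lm:basic}]
For $s=1$ we have $H_1(f;P)=\E_Pf$ and the statements are standard. In (iv) we take $c=0$, $u=0$ and $v=f$.

Let $s<1$. The constraint defining $\W_s(P)$ is continuous and convex, and it holds at $w=1$. The increasing substitution
\begin{equation}\label{eq:z}
w=\frac{1+z}{1+s^2z}
\end{equation}
identifies $\W_s(P)$ with $\{z\in[-1,1/s]^k:\E_Pz\le0\}$. Bernoulli's inequality gives $w\le(1+z)^{1-s^2}$, so $\E_Pw\le1$ by Jensen's inequality.

(i) The function $\sum_lQ_l\log(Q_l/(w_lP_l))$ is jointly convex and lower semicontinuous in $(Q,w)$. Minimizing over a compact convex set of $w$ preserves both properties. The identity follows by maximizing over $w$ in the Gibbs formula
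\[
\log\E_P[we^\psi]=\max_Q\Big\{\E_Q\psi-\E_Q\log\frac Q{wP}\Big\}.
\]

(ii) The choice $w=1$ gives $D_s\le D$, and $w\le1/s$ gives $D_s\ge D-\log(1/s)$. Since $(1+z)P$ has mass at most one,
\[
\E_Q\log\frac Q{wP}\ge s^2D(Q\|P)+(1-s^2)\,\E_Q\log\frac Q{(1+z)P}\ge s^2D(Q\|P).
\]

(iii) We have $s^2w=1-(1-s^2)/(1+s^2z)$ and $\E_P(1+s^2z)\le1$. By the Cauchy--Schwarz inequality,
\[
s^2\E_P[wf]=\E_Pf-(1-s^2)\,\E_P\frac f{1+s^2z}\le\E_Pf-(1-s^2)(\E_P\sqrt f)^2.
\]

(iv) Let $z$ maximize $\E_P[wf]$. The objective is strictly increasing in each $z_l$, so $\E_Pz=0$. The constraints on $z$ are linear, and $dw/dz=(1-s^2)/(1+s^2z)^2$. The Karush--Kuhn--Tucker conditions therefore give $c\ge0$ such that
\[
f_l\le c^2(1+s^2z_l)^2\ \text{ if }z_l<1/s,\qquad f_l\ge c^2(1+s^2z_l)^2\ \text{ if }z_l>-1.
\]
Put $u=cs^2z$ and $v=\max\{f-(c+u)^2,0\}$. We have $w_l=0$ when $z_l=-1$ and $w_l=1/s$ when $z_l=1/s$. Thus $wf=w(c+u)^2+v/s$ at every $l$. Finally,
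\[
\E_P[w(c+u)^2]=c^2\,\E_P[(1+z)(1+s^2z)]=c^2+s^{-2}\E_Pu^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:tail}]
As in \cite{SSS95,GY14}, our test functions are built from elementary symmetric polynomials. To avoid losing a factor $e^{O(r)}$, we show that for each $x$ in the event, one of a short list of generating functions has most of its mass in degrees just below $r$. We may assume $\eta\le1$, since the bound is trivial otherwise.

\emph{Step 1: the test functions.} A \emph{system} is a list $\gamma=(c_i,u_i,v_i)_{i\in[m]}$ with $c_i\in\mathbb{R}$, $\E_{P_i}u_i=0$ and $v_i\ge0$. For $\phi\in\Phi_a$, apply Lemma \ref{lm:basic}(iv) to each function $e^{\phi_i}/H_{s_a}(e^{\phi_i};P_i)$. This gives a system \emph{of level $a$} with
\begin{equation}\label{eq:cost}
c_i^2+s_a^{-2}\E_{P_i}u_i^2+s_a^{-1}\E_{P_i}v_i\le1\qquad\text{for all }i,
\end{equation}
and, by (\ref{eq:H}),
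\begin{equation}\label{eq:value}
V_\gamma(x):=\prod_i\big((c_i+u_i(x_i))^2+v_i(x_i)\big)\ge e^{\phi(x)+T-a}.
\end{equation}
All the factors are positive. At level $0$, where $s_0=1$, we use $c_i=0$ and $u_i=0$. We add a single system of level $T$, with every triple equal to $(1,0,0)$.

A \emph{hybrid of level $a<T$} is obtained from a system of level $a$ by replacing its triples on a cyclic interval of $[m]$ with those of a system of level $a+1$. The interval may be empty or full. There are at most $TN^2(m+1)^2$ hybrids in all. Those of level $a$ satisfy (\ref{eq:cost}), because $s_{a+1}<s_a$.

From now on, $u_i$ and $v_i$ are evaluated at $x_i$. For $S\subseteq[m]$, write
\[
G_S(\zeta)=\prod_{i\notin S}(c_i+\zeta u_i)=\sum_tG_{S,t}\,\zeta^t.
\]
For $\tau>0$, let $F_\gamma(\tau)$ and $M_\gamma(\tau)$ be the mean and the maximum, over the complex circle $|\zeta|=\tau$, of
\begin{equation}\label{eq:product}
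\prod_i\big(|c_i+\zeta u_i|^2+\tau v_i\big)=\sum_S\tau^{|S|}\,|G_S(\zeta)|^2\prod_{i\in S}v_i.
\end{equation}
By Parseval's identity,
\[
F_\gamma(\tau)=\sum_df_d(x)\,\tau^d,\qquad f_d(x)=\sum_{|S|+2t=d}G_{S,t}^2\prod_{i\in S}v_i.
\]
Each $f_d$ is nonnegative and has degree at most $d$. The Cauchy--Schwarz inequality, applied to each $G_S$, gives
\begin{equation}\label{eq:FM}
F_\gamma(\tau)\le M_\gamma(\tau)\le(m+1)F_\gamma(\tau).
\end{equation}

Define $Y_\gamma=\sum_{(1-\eta)r\le d\le r}f_d$. Under the product law $P$,
\[
\E_PF_\gamma(\tau)=\prod_i\big(c_i^2+\tau^2\E_{P_i}u_i^2+\tau\E_{P_i}v_i\big).
\]
Since $Y_\gamma$ has degree at most $r$, a hybrid of level $a$ satisfies
\[
\E_\mu Y_\gamma=\E_PY_\gamma\le s_a^{(1-\eta)r}\,\E_PF_\gamma(1/s_a)\le e^{-(1-\eta)a}.
\]
We will show that for every $x$ in the event of the lemma, there is a hybrid $\gamma$ of some level $a$ with
\begin{equation}\label{eq:goal}
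Y_\gamma(x)\ge\frac{e^{T-a-1}}{2(m+1)}.
\end{equation}
For a given hybrid, Markov's inequality bounds the probability of (\ref{eq:goal}) by $2(m+1)e^{-(1-\eta)(T-1)}$. A union bound over the hybrids then proves the lemma.

\emph{Step 2: a chain of hybrids.} Fix $x$ in the event. By (\ref{eq:value}), each level $a\le T$ has a system $\gamma_a$ with $\log V_{\gamma_a}(x)\ge T-a$. Let $\Delta_i$ be the change in the logarithm of the $i$th factor of $V$ from $\gamma_a$ to $\gamma_{a+1}$, and let $\bar\Delta$ be the average change. As in the cycle lemma, start just after a position where the partial sums of $\Delta_i-\bar\Delta$ are smallest. All cyclic partial sums from that point are nonnegative.

Replace the triples one at a time in this cyclic order. Then $\log V$ never falls below the linear interpolation of its two end values. Joining these paths gives a chain from $\gamma_0$ to $\gamma_T$ in which neighbors differ in at most one triple. Every hybrid of level $a$ in the chain satisfies
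\begin{equation}\label{eq:chain}
M_\gamma(1)\ge V_\gamma(x)\ge e^{T-a-1}.
\end{equation}

\emph{Step 3: concavity.} Write $\sigma=|\zeta|^2$ and $\xi=\operatorname{Re}\zeta$. Then
\[
\log M_\gamma(\sqrt\sigma)=\max_{\xi^2\le\sigma}\sum_i\log\big(c_i^2+2c_iu_i\xi+u_i^2\sigma+v_i\sqrt\sigma\big).
\]
Each argument of the logarithm is nonnegative and concave on the convex set $\{(\xi,\sigma):\xi^2\le\sigma\}$. So the left side is a finite concave function of $\sigma>0$. Let $d_\gamma/2$ be its right derivative at $\sigma=1$. The tangent bound and (\ref{eq:FM}) give
\begin{equation}\label{eq:mgf}
\frac{F_\gamma(\tau)}{F_\gamma(1)}\le(m+1)\exp\Big(\frac{d_\gamma}2(\tau^2-1)\Big)\qquad\text{for all }\tau>0.
\end{equation}
At the ends of the chain, $M_{\gamma_0}(\tau)=\tau^mM_{\gamma_0}(1)$ and $M_{\gamma_T}(\tau)=1$. Thus $d_{\gamma_0}=m$ and $d_{\gamma_T}=0$. Put $r_0=(1-\eta/2)r$, which lies in $(0,m)$. The chain must contain neighbors $\gamma,\gamma'$ with $d_\gamma>r_0\ge d_{\gamma'}$.

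\emph{Step 4: comparing neighbors.} Suppose that $\gamma$ and $\gamma'$ agree outside position $i$. Let $F^-(\tau)$ be the circle mean of (\ref{eq:product}) with the $i$th factor removed, and put $\omega(\tau)=c_i^2+\tau^2u_i^2+\tau v_i>0$. For a real polynomial $G(\zeta)=\sum_{t=0}^{m-1}b_t(\zeta/\tau)^t$, the circle mean of $|c_i+\zeta u_i|^2|G(\zeta)|^2$ is
\[
(c_i^2+\tau^2u_i^2)\sum_tb_t^2+2\tau c_iu_i\sum_tb_tb_{t+1}.
\]
The path on $m$ vertices has spectral radius $2\cos\frac\pi{m+1}$. Hence $|\sum_tb_tb_{t+1}|\le\cos\frac\pi{m+1}\sum_tb_t^2$. Also $1-\cos\frac\pi{m+1}\ge2/(m+1)^2$. Applying this to each term in the expansion of the other $m-1$ factors gives
\[
\frac2{(m+1)^2}\,\omega(\tau)F^-(\tau)\le F_\gamma(\tau)\le2\,\omega(\tau)F^-(\tau).
\]
The same bounds hold for $\gamma'$, with the same $F^-$ and its own $\omega$. For $\tau\ge1$, both systems have $1\le\omega(\tau)/\omega(1)\le\tau^2$. Together with (\ref{eq:mgf}) for $\gamma'$, this yields
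\begin{equation}\label{eq:mgf2}
\frac{F_\gamma(\tau)}{F_\gamma(1)}\le(m+1)^4\tau^2\,\frac{F_{\gamma'}(\tau)}{F_{\gamma'}(1)}\le(m+1)^5\tau^2\exp\Big(\frac{r_0}2(\tau^2-1)\Big),\qquad\tau\ge1.
\end{equation}

\emph{Step 5: locating the mass.} Let $\nu$ be a random integer that equals $d$ with probability $f_d(x)/F_\gamma(1)$. Then $\E\tau^\nu=F_\gamma(\tau)/F_\gamma(1)$. Put $\lambda=\eta/8$, so that $(e^{\pm2\lambda}-1)/2\le\pm\lambda+2\lambda^2$ and
\[
\exp(2\lambda^2r-\lambda\eta r/2)=\exp(-\eta^2r/32)=(m+1)^{-8}.
\]
Markov's inequality with (\ref{eq:mgf2}) at $\tau=e^\lambda$ gives $\mathbb{P}(\nu>r)\le e^{1/4}(m+1)^{-3}$. Since $d_\gamma>r_0$, Markov's inequality with (\ref{eq:mgf}) at $\tau=e^{-\lambda}$ gives $\mathbb{P}(\nu<(1-\eta)r)\le(m+1)^{-7}$. These bounds sum to less than $1/2$, so $Y_\gamma(x)\ge F_\gamma(1)/2$. Now (\ref{eq:FM}) and (\ref{eq:chain}) give (\ref{eq:goal}).
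\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:plant}]
We combine the duality between $r$-wise independent laws and low-degree functions \cite{BGP12} with the Schwarz lemma. For other uses of complex analysis to bound low-degree functions, see \cite{EI20}.

If $s=1$, the product law works. Let $s<1$, and let $z_i$ correspond to $w_i$ through (\ref{eq:z}). Increasing $z_i$ only strengthens the conclusion, so we may assume $\E_{P_i}z_i=0$. Define
\[
B_i(\zeta,l)=\frac{sz_i(l)+\zeta}{1+sz_i(l)\zeta},\qquad|\zeta|<1.
\]
Since $sz_i(l)\in[-1,1]$, this function is analytic in $\zeta$ and has modulus at most one. Moreover, $B_i(s,l)=sw_i(l)$ and $\E_{P_i}B_i(0,\cdot)=0$.

Let $X$ have the product law $P$, and let $f$ be a real function of degree at most $r$. The function
\[
A(\zeta)=\E_P\Big[f(X)\prod_{i=1}^mB_i(\zeta,X_i)\Big]
\]
is analytic in the unit disc and bounded by $\E_P|f|$. A summand of $f$ that depends only on the coordinates in $S$ contributes an analytic multiple of $\prod_{i\notin S}\E_{P_i}B_i(\zeta,\cdot)$. Hence $A$ vanishes to order at least $m-r$ at zero. The Schwarz lemma gives $|A(s)|\le s^{m-r}\E_P|f|$. With $W(x)=s^r\prod_iw_i(x_i)$, this says that
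\[
|\E_P[fW]|\le\E_P|f|\qquad\text{for every $f$ of degree at most $r$}.
\]
By the Hahn--Banach theorem in $L^1(P)$, there is a real function $W'$ with $|W'|\le1$ and $\E_P[fW']=\E_P[fW]$ for all such $f$. Set
\[
\mu(x)=\big(1+W(x)-W'(x)\big)\prod_iP_i(x_i).
\]
Then $\mu(x)\ge W(x)\prod_iP_i(x_i)\ge0$. Also $\sum_x\mu(x)f(x)=\E_Pf$ for every $f$ of degree at most $r$, including $f=1$. Thus $\mu\in\mathcal{P}_r(P)$.
\end{proof}

\end{document}
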